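# Multi-Instance Learning with a Given Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple-Instance Learning (MIL), labels are attached to bags of instances. Sabato and Tishby showed that bags of size $r$ raise the VC-dimension of a class from $d$ to at most $O(d\log r)$, and that some classes attain this bound. We ask which property of a *given* class determines the cost of bags. For classical MIL, where the bag label is the Boolean OR, the answer is shallow-cell complexity, a quantity from computational geometry. Let $\Phi_r$ be the logarithm of the largest number of subsets of size at most $d$ that the class cuts out of $dr$ instances. For every class and every $r$, the VC-dimension of MIL is $\Phi_r\pm O(d\log\log 4r)$. It also lies between $\Omega(\Phi_r)$ and $O(\Phi_r\log^*\min\{r,d\})$, and the iterated logarithm is necessary. For Parity bags, the count of all subsets determines the VC-dimension up to absolute constants. For Majority bags over half-spaces, finding the leading constant of the VC-dimension is equivalent to finding the exponent in the halving-hyperplane problem.

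## 1. Introduction

In Multiple-Instance Learning (Dietterich et al., 1997), a hypothesis labels instances, while the learner sees labels only for bags of instances. A known bag function turns the instance labels into the bag label. In classical MIL this function is the Boolean OR. An instance class $\mathcal H$ thus induces a class $\overline{\mathcal H}$ of bag classifiers. In the realizable case, the number of bags needed for learning is $\Theta((\mathrm{VC}(\overline{\mathcal H})+\log(1/\delta))/\epsilon)$ (Hanneke, 2016). The general bounds on this VC-dimension are as follows.

**Theorem 1 (Sabato and Tishby, 2012)** *If $\mathcal H$ has VC-dimension $d$ and bags have size at most $r$, then $\mathrm{VC}(\overline{\mathcal H})\le\max\{16,2d\log(2er)\}$ for every bag function. For OR, some class of VC-dimension at most $d$ has $\mathrm{VC}(\overline{\mathcal H})\ge d\lfloor\log r\rfloor$, and homogeneous half-spaces in $\mathbb R^n$ have $\mathrm{VC}(\overline{\mathcal H})\ge\lfloor n/3\rfloor\lfloor\log 2r\rfloor$.*

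This settles the worst case over classes, but classes with the same $d$ can behave very differently. Thresholds on a line and singletons both have $d=1$. Under OR, the first class keeps VC-dimension one for all $r$, while the second reaches $\lfloor\log 2r\rfloor$. Sabato and Tishby remark that specific cases may allow a tighter analysis. We look for a single instance-level quantity that gives the answer for every class.

We show that for OR it suffices to count *shallow traces*: the ways in which $\mathcal H$ can label $dr$ instances with at most $d$ positives. This is not evident, since the hypotheses that shatter a set of bags may contain most of the instances of every positive bag. The logarithm of this count gives the VC-dimension up to an additive $O(d\log\log 4r)$. It also gives it up to a factor $O(\log^*\min\{r,d\})$, and we construct classes for which this factor is attained.

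We then treat Parity and Majority. Table 1 shows the consequences for half-spaces and for axis-parallel rectangles (APRs).

| Class in $\mathbb R^n$, $n\ge2$ | OR | Majority | Parity |
|---|---|---|---|
| Affine half-spaces | $\lfloor n/2\rfloor$ | $\beta_n$ | $n$ |
| APRs | $n$ | $2n-1$ | $2n$ |

Table 1: The value of $\limsup_{r\to\infty}\mathrm{VC}(\overline{\mathcal H})/\log r$. Here $\beta_n\in[n-1,n)$ is the exponent of the maximal number of halving hyperplanes in $\mathbb R^n$.

Shallow traces of geometric classes were counted by Clarkson and Shor (1989). Under the name shallow-cell complexity, such counts are used to construct small $\epsilon$-nets and covers (Chan et al., 2012). The closest geometric work is that of Bae et al. (2025), who extend the Clarkson–Shor method to colored objects. Reading colors as bags, the upper bound for OR over half-spaces can also be extracted from their bound on colored facets. Their framework needs configurations that are defined by a bounded number of objects. We assume only a finite VC-dimension, and we prove a matching lower bound for every class.

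One of our tools, Lemma 4, adapts the linear-algebra proof of Sauer's lemma (Smolensky, 1997). Closely related spanning arguments were developed for multiclass learning by Hanneke et al. (2026) and Pabbaraju (2026), and for chain-of-thought learning by Li (2026).

Section 2 fixes notation. Section 3 proves the additive characterization for classical MIL, and Section 4 proves the multiplicative one. Section 5 deals with Parity and Majority, and Section 6 concludes. The construction that requires the iterated logarithm is in the appendix.

## 2. Notations and Definitions

We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2. For $x\ge1$, $\log^*x$ is the least $t\ge1$ such that applying $\log$ to $x$ a total of $t$ times gives at most 1. Shannon entropy is denoted by $H(\cdot)$. Asymptotic notation hides absolute constants, except in statements about $\mathbb R^n$, where $n$ is fixed and $r\to\infty$.

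A hypothesis is identified with the set of instances that it labels positive. Throughout, $\mathcal H$ is a class of VC-dimension $d$, with $1\le d<\infty$. A bag is a sequence of between 1 and $r$ instances. We denote the VC-dimension of $\overline{\mathcal H}$ by $d_r$ for OR, by $d_r^\oplus$ for Parity, and by $d_r^{\rm maj}$ for Majority. Under Majority, a bag is positive if more than half of its instances are. All three dimensions are at least $d$, and are $O(d\log 2r)$ by Theorem 1. Under OR we regard a bag as a set $B$, which $h$ labels positive when $h\cap B\ne\emptyset$.

**Definition 2** *A* trace *of $\mathcal H$ on a set $P$ of instances is a set $h\cap P$ with $h\in\mathcal H$. Over all $P$ with $|P|\le N$, let $\Pi(N)$ be the maximal number of traces, and let $\varphi(N,k)$ be the maximal number of traces of size at most $k$. Define*
$$\Phi_r\triangleq\log\varphi(dr,d).$$

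Note that $d\le\Phi_r\le d\log(er)$.

## 3. Classical MIL

In this section and the next, the bag function is OR. We show here that $|d_r-\Phi_r|=O(d\log\log 4r)$.

### 3.1 VC-Dimension Upper Bound

The plan is to encode the labeling of many bags by one small trace on $d$ of them. We first check that traces somewhat larger than $d$ can be allowed. The argument is Clarkson–Shor sampling, applied to shattered sets.

**Lemma 3** *For $k\ge d$, $\varphi(N,k)\le(4k/d)^d\varphi(N,d)$.*

**Proof** Let $\mathcal T$ be the family of traces of size at most $k$ on $P$. Any finite family $\mathcal T$ shatters at least $|\mathcal T|$ sets (Pajor, 1985). Each such set $A$ has $|A|\le d$ and is contained in some $T_A\in\mathcal T$.

Form $P'$ by keeping each point of $P$ independently with probability $p=d/(2k)\le1/2$. Then $T_A\cap P'=A$ with probability at least
$$p^d(1-p)^k\ge p^d4^{-pk}=(d/4k)^d.$$
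Hence some $P'$ has at least $(d/4k)^d|\mathcal T|$ traces of size at most $d$. ■

Given an order on a bag $B_i$, the *witness* $\sigma_i(h)$ is the position of the first element of $B_i$ that belongs to $h$. If there is none, $\sigma_i(h)=\infty$.

**Lemma 4** *Suppose that the hypotheses in $\mathcal A\subseteq\mathcal H$ label the ordered bags $B_1,\dots,B_m$ in distinct ways. There are sets $I(h)\subseteq[m]$ of size at most $d$ such that the map $h\mapsto\big(I(h),(\sigma_i(h))_{i\in I(h)}\big)$ is injective on $\mathcal A$.*

**Proof** For $\mathbf a\in\prod_i\{0,\dots,|B_i|\}$, define a function on $\mathcal A$ by
$$f_{\mathbf a}(h)=\prod_{i:a_i>0}\mathbb 1[\sigma_i(h)=a_i].$$
The witness vectors of the members of $\mathcal A$ are distinct, and $\mathbb 1[\sigma_i=\infty]=1-\sum_{b\le|B_i|}\mathbb 1[\sigma_i=b]$. Therefore these functions span $\mathbb R^{\mathcal A}$.

Suppose that the support $I$ of $\mathbf a$ has more than $d$ elements. For $i\in I$, let $x_i$ be the instance in position $a_i$ of $B_i$. Either two of the $x_i$ coincide, or they form a set too large to be shattered. In both cases there is a $J\subseteq I$ such that no $h\in\mathcal H$ has $\{i\in I: x_i\in h\}=J$. Since $\sigma_i(h)>a_i$ implies $x_i\notin h$,
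$$\prod_{i\in J}\mathbb 1[\sigma_i=a_i]\prod_{i\in I\setminus J}\Big(1-\sum_{b=1}^{a_i}\mathbb 1[\sigma_i=b]\Big)=0.$$
Expanding this identity expresses $f_{\mathbf a}$ as a linear combination of functions $f_{\mathbf b}$ with $\sum_i b_i<\sum_i a_i$. By induction, the functions with support of size at most $d$ span $\mathbb R^{\mathcal A}$.

Choose a basis among them. The square matrix $(f_{\mathbf a}(h))$ has a nonzero term in its determinant. So there is a bijection $h\mapsto\mathbf a(h)$ onto the basis with $f_{\mathbf a(h)}(h)=1$. Let $I(h)$ be the support of $\mathbf a(h)$. ■

Next we order each bag so that its witness can be read from a small trace. Let $h$ be a random hypothesis with finite support. The *greedy order* on a bag repeatedly selects an instance $x$ that maximizes the probability that $h$ contains $x$ and contains no previously selected instance.

Let $\sigma$ be the witness in this order, and let $p(a)=\mathbb P[\sigma=a]$. If $p(a)>0$, the instance in position $a$ has *scale* $\lfloor\log(1/p(a))\rfloor$. Let $G_\ell$ be the set of instances of scale $\ell$. Let $L$ be the scale of the witness, with $L=0$ if $\sigma=\infty$, and put $T=h\cap G_L$. The set $T$ determines $\sigma$: it is empty if $\sigma=\infty$, and otherwise its first element is in position $\sigma$.

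Part 3 of the next lemma is the guarantee of the greedy algorithm for minimum-entropy set cover (Halperin and Karp, 2005; Cardinal et al., 2008). We include its short proof.

**Lemma 5** *In the greedy order:*

1. *$\mathbb E[L]\le H(\sigma)$.*
2. *$\mathbb E|T|\le2$.*
3. *If $\sigma'$ is the witness in any other order, then $H(\sigma)\le H(\sigma')+\log e$.*

**Proof** Part 1 holds because $L\le\log(1/p(\sigma))$. For the other parts, the greedy rule gives
$$\mathbb P[x\in h,\ \sigma\ge a]\le p(a)\tag{1}$$
for every instance $x$ in the bag and every position $a$. In particular $p$ is non-increasing on positions.

For part 2, let $x\in G_\ell$ have position $a$, and let $a_0$ be the first position in $G_\ell$. By Eq. (1),
$$\mathbb P[x\in T]\le\mathbb P[x\in h,\ \sigma\ge a_0]\le p(a_0)\le2p(a).$$
Summing over $x$ proves the claim.

For part 3, consider an event $E=\{\sigma'=b\}$ with $b$ finite and probability $q>0$. All hypotheses in $E$ contain a common instance. So Eq. (1) gives $p(a)\ge q_a\triangleq\mathbb P[E,\ \sigma\ge a]$, and
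$$\mathbb E\Big[\mathbb 1_E\log\frac1{p(\sigma)}\Big]\le\sum_{a:q_a>0}(q_a-q_{a+1})\log\frac1{q_a}\le\int_0^q\log\frac1t\,dt=q\log\frac eq.$$
The events $\sigma=\infty$ and $\sigma'=\infty$ coincide, so they contribute equally to the two entropies. Summing over $b$ completes the proof. ■

**Lemma 6** *Let $m\ge d$, and suppose that the hypotheses in a nonempty $\mathcal A\subseteq\mathcal H$ label $m$ bags of size at most $r$ in distinct ways. Order the bags greedily for a uniform $h\in\mathcal A$, and let $\eta=\frac1m\sum_iH(\sigma_i)$. Then*
$$\log|\mathcal A|\le\Phi_r+d\log(1+\eta)+3d\log(13m/d).$$

**Proof** Write $G_{i,\ell},L_i,T_i$ for the objects associated with bag $i$. By Lemma 5 and Markov's inequality, at least half of the hypotheses in $\mathcal A$ satisfy both $\sum_iL_i\le4m\eta$ and $\sum_i|T_i|\le8m$. By Lemma 4, such a hypothesis is determined by three items:

- The set $I=I(h)$, which has at most $(em/d)^d$ possible values.
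- The scales $(L_i)_{i\in I}$. Given $I$, they have at most $\binom{\lfloor4m\eta\rfloor+d}{d}\le(4e(1+\eta)m/d)^d$ possible values.
- The trace of $h$ on $\bigcup_{i\in I}G_{i,L_i}$. This trace is $\bigcup_{i\in I}T_i$, so it has at most $8m$ elements out of at most $dr$. Given the first two items, it has at most $(32m/d)^d2^{\Phi_r}$ possible values, by Lemma 3.

Multiply these bounds and use $256e^2<13^3$. ■

**Theorem 7** *For every $\mathcal H$ and $r$, $d_r\le\Phi_r+O(d\log\log4r)$.*

**Proof** Apply Lemma 6 to $m=d_r$ shattered bags, with $|\mathcal A|=2^m$. We have $\eta\le\log(r+1)$ and $m/d=O(\log2r)$. ■

### 3.2 VC-Dimension Lower Bound

The worst-case class of Sabato and Tishby has $d$ independent indices, and each bag reads one bit of one index. An arbitrary family of shallow traces has no such product structure. We create one by hashing. The linear version of the next lemma will be used in Section 5.

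**Lemma 8** *Let $k\ge1$ and $0\le j\le k$. Let $V_1,\dots,V_j$ be finite sets, and let $E\subseteq V_1\times\dots\times V_j$ be nonempty. There are maps $g_t:V_t\to\{0,1\}^{m_t}$ such that $g_1\times\dots\times g_j$ maps $E$ onto $\{0,1\}^m$, where $m=\sum_tm_t$ satisfies*
$$\log|E|\le m+O(k\log(2+m/k)).$$
*If the $V_t$ are vector spaces over $\mathbb F_2$, the maps can be taken linear.*

**Proof** There is an absolute constant $c\ge2$ with the following property. For $\mu\ge1$, a uniformly random map into $\{0,1\}^\mu$ is surjective on any fixed set of at least $c\mu2^\mu$ elements, with probability at least $1/2$. For arbitrary maps this follows from a union bound. For linear maps over $\mathbb F_2$ it is a theorem of Alon et al. (1999). Put $b_0=1$ and $b_\mu=c\mu2^\mu$ for $\mu\ge1$.

We show by induction on $j$ that the maps can be chosen with
$$|E|\le\prod_{t\le j}4c\,(m_t+2)^3\,2^{m_t}.$$
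The lemma then follows from the concavity of the logarithm. The case $j=0$ is trivial.

Say that a prefix in $V_1\times\dots\times V_{j-1}$ has type $\mu$ if its number of extensions in $E$ lies in $[b_\mu,b_{\mu+1})$. Since $\sum_{\mu\ge0}\frac1{(\mu+1)(\mu+2)}=1$, some type $\mu$ has at least $|E|/((\mu+2)^2b_{\mu+1})$ prefixes. Set $m_j=\mu$. Some $g_j$ is surjective on the extensions of each prefix in a set $E'$ that contains at least half of these prefixes. Then $|E|\le4c(\mu+2)^32^\mu|E'|$. Apply the induction hypothesis to $E'$. ■

**Lemma 9** *Let $|P|\le kr$, and let $\mathcal T$ be a nonempty family of subsets of $P$ of size at most $k$. Then $\mathcal T$ shatters, under OR, some $m$ bags $B\subseteq P$ of size at most $r$, where*
$$\log|\mathcal T|\le m+O(k\log(2+m/k)).$$

**Proof** Map $P$ into $[k]\times[r]$ by a uniformly random injection, and call the first coordinate of a point its color. A set of size at most $k$ receives distinct colors with probability at least $k!/k^k\ge e^{-k}$. Fix an injection for which this holds for at least $e^{-k}|\mathcal T|$ members of $\mathcal T$, and keep those with the most common set of colors.

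This gives disjoint sets $V_1,\dots,V_j\subseteq P$ of size at most $r$, with $j\le k$, and a set $E\subseteq\prod_tV_t$ of at least $(2e)^{-k}|\mathcal T|$ tuples. The elements of each tuple form a member of $\mathcal T$.

Take the maps from Lemma 8. For $t\in[j]$ and $b\in[m_t]$, let $B_{t,b}=\{x\in V_t:g_t(x)[b]=1\}$. A tuple $(x_1,\dots,x_j)$ meets $B_{t,b}$ exactly when $g_t(x_t)[b]=1$. By surjectivity, these $m$ bags are shattered. ■

**Theorem 10** *For every $\mathcal H$ and $r$, $d_r\ge\Phi_r-O(d\log\log4r)$ and $d_r=\Omega(\Phi_r)$.*

**Proof** Lemma 9 with $k=d$ gives $\Phi_r\le d_r+O(d\log(2+d_r/d))$. The first claim follows from $d_r/d=O(\log2r)$, and the second from $d_r\ge d$. ■

Theorems 7 and 10 identify the leading constant for every class.

**Corollary 11** *For every $\mathcal H$,*
$$\limsup_{r\to\infty}\frac{d_r}{\log r}=\limsup_{N\to\infty}\frac{\log\varphi(N,d)}{\log N}.$$

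### 3.3 Half-spaces and Rectangles

**Theorem 12** *For $n\ge2$ we have $d_r=\alpha\log r\pm O(\log\log r)$, where*

- *$\alpha=\lfloor n/2\rfloor$ for affine half-spaces in $\mathbb R^n$;*
- *$\alpha=\lfloor(n-1)/2\rfloor$ for homogeneous half-spaces $\{\mathbf x:\langle\mathbf w,\mathbf x\rangle\ge0\}$ in $\mathbb R^n$;*
- *$\alpha=n$ for APRs in $\mathbb R^n$.*

**Proof** It suffices to show that $\varphi(N,d)=\Theta(N^\alpha)$.

For affine half-spaces and fixed $k$, $\varphi(N,k)=O(N^{\lfloor n/2\rfloor})$ (Clarkson and Shor, 1989). Points on the moment curve give the matching bound, since any $\lfloor n/2\rfloor$ of them can be separated from the rest.

Homogeneous half-spaces induce all affine half-spaces on the hyperplane $x[n]=1$, which gives the lower bound. Conversely, suppose that some $\mathbf w$ has a trace $T$ of size at most $d$ on $P$. Rescaling by positive numbers moves the points of $P\setminus T$ to the hyperplane $\langle\mathbf w,\mathbf x\rangle=-1$ and changes no label. Hence $P$ has at most $2^d\cdot O(N^{\lfloor(n-1)/2\rfloor})$ traces of size at most $d$.

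For APRs we use two standard constructions (cf. Pach and Tardos, 2013; Kaplan et al., 2008). The map $\mathbf x\mapsto(\mathbf x,-\mathbf x)$ turns APRs into orthants $\{\mathbf y\le\mathbf z\}$ in $\mathbb R^{2n}$. On a finite set, replace each coordinate value by $2n+1$ raised to its rank. An orthant then has the same trace as the half-space $\sum_iy_i/z_i\le2n$. Thus $\varphi(N,d)=O(N^n)$.

For the lower bound, take the $nN$ points $a\mathbf e_i-(N+1-a)\mathbf e_{i+1}$, with $a\in[N]$ and indices modulo $n$. For $\mathbf a\in[N]^n$, the rectangle $\prod_i[a_{i-1}-N-1,\ a_i]$ contains the point with parameters $(i,a)$ exactly when $a=a_i$. This gives $N^n$ traces of size $n$. ■

## 4. Multiplicative Bounds: The Iterated Logarithm

The error term in Theorem 7 can exceed $\Phi_r$. Since sample complexity is proportional to $d_r$, we also want to control the ratio $d_r/\Phi_r$ uniformly over classes.

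**Theorem 13** *For every $\mathcal H$ and $r$, $d_r=O(\Phi_r\log^*\min\{r,d\})$.*

The loss in Lemma 6 comes from recording the scales. To reduce it, we reveal a few witnesses, reorder the bags given this information, and repeat.

Fix $m=d_r$ shattered bags, and let $h$ be uniform over $2^m$ hypotheses that realize all their labelings. For a function $Z$ of $h$, let $\sigma_i^Z$ be the witness of bag $i$ in the greedy order for the conditional distribution of $h$ given $Z$. Put
$$\eta(Z)=\frac1m\sum_iH(\sigma_i^Z\mid Z).$$
We have $m=H(Z)+H(h\mid Z)$. Applying Lemma 6 to each value of $Z$, and then Jensen's inequality, gives
$$m\le H(Z)+\Phi_r+d\log(1+\eta(Z))+3d\log(13m/d).\tag{2}$$

**Lemma 14** *Let $Z$ be a function of $h$, let $s\in[d]$, and put $\Lambda=10\Phi_r+s\log(1+\eta(Z))$. There is a function $Z'$ of $h$ with*
$$H(Z')\le H(Z)+2\Lambda\qquad\text{and}\qquad\eta(Z')\le2\Lambda/s+2.$$

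**Proof** For a sequence $S=(i_1,\dots,i_j)$ of indices, let $Z_S=(Z,\sigma^Z_{i_1},\dots,\sigma^Z_{i_j})$. Let $F(j)$ be the average of $H(Z_S\mid Z)$ over $S\in[m]^j$.

Take $j=s$. Given $Z$, the variable $Z_S$ is determined by the $s$ scales, by the size $K$ of $\bigcup_{i\in S}T_i$, and by this union itself. The union is a trace on a set of at most $dr$ instances, and this set is determined by $Z$ and the scales.

A non-negative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. By Lemma 5, the scale of a uniformly chosen bag has mean at most $\eta(Z)$, and $\mathbb E[K]\le2d$. By Lemma 3, $\log\varphi(dr,K)\le\Phi_r+d\log(4+4K/d)$. Jensen's inequality and $d\le\Phi_r$ now give
$$F(s)\le s\log\big(e(1+\eta(Z))\big)+\log\big(e(1+2d)\big)+\Phi_r+d\log12\le\Lambda.$$

Conditioning reduces entropy, so the increments of $F$ are non-increasing. As $F(0)=0$,
$$\mathbb E_{S}\Big[\frac1m\sum_iH(\sigma_i^Z\mid Z_S)\Big]=F(s+1)-F(s)\le\Lambda/s.$$
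Hence some $S\in[m]^s$ satisfies
$$H(Z_S\mid Z)+\frac sm\sum_iH(\sigma_i^Z\mid Z_S)\le2\Lambda.$$
Let $Z'=Z_S$. Given $Z'$, each $\sigma_i^Z$ is the witness in a fixed order. So part 3 of Lemma 5 gives $\eta(Z')\le2\Lambda/s+\log e$. ■

**Proof** [of Theorem 13] Every $Z$ has $\eta(Z)\le H(h)=m$. With a constant $Z$, Eq. (2) therefore gives $m=O(\Phi_r\log2m)$, and so $m=O(\Phi_r^2)$. In particular, $\log(1+\eta(Z))=O(\Phi_r)$ for every $Z$.

Put $\rho=\Phi_r/d\ge1$ and $u(Z)=\eta(Z)/\rho^2$. Apply Lemma 14 with $s=\lceil d/\log(2+\eta(Z))\rceil$. Then $\Lambda=O(\Phi_r)$, so
$$H(Z')\le H(Z)+O(\Phi_r),\qquad\eta(Z')=O\big(\rho\log(2+\eta(Z))\big).$$
Since $\log(2+\rho^2u)\le3\rho\log(2+u)$, the second bound gives $u(Z')=O(\log(2+u(Z)))$.

Start from a constant $Z$, for which $u(Z)\le\log(r+1)$ and also $u(Z)\le m/\rho^2=O(d^2)$. After $O(\log^*\min\{r,d\})$ applications of the lemma we reach a $Z$ with $u(Z)=O(1)$. For this $Z$ we have $d\log(1+\eta(Z))=O(d\log2\rho)=O(\Phi_r)$. Eq. (2) becomes
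$$m\le O(\Phi_r\log^*\min\{r,d\})+3d\log(13m/d).$$
The last term is at most $m/2+O(d)$, which completes the proof. ■

The iterated logarithm cannot be removed.

**Theorem 15** *For every $t\ge2$ there are an integer $r$ with $\log^*r=O(t)$ and a finite class $\mathcal H$ such that*
$$r\le d\le\Phi_r\le5r\qquad\text{and}\qquad d_r\ge tr.$$
*Thus $d_r=\Omega(\Phi_r\log^*\min\{r,d\})$ along a sequence of classes for which $d_r/\Phi_r\to\infty$.*

The proof appears in Appendix A.

## 5. Other Bag Functions

### 5.1 Parity

Under Parity all traces count, and no iterated logarithm appears. The next theorem also shows that for each class, Parity is the most expensive bag function up to a constant factor.

**Theorem 16** *For every $\mathcal H$ and $r$,*
$$d_r^\oplus=\Theta(\log\Pi(dr))\qquad\text{and}\qquad|d_r^\oplus-\log\Pi(dr)|=O(d\log\log4r).$$
*Both upper bounds hold for every bag function.*

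**Proof** Among $M$ traces on a finite set, at most $dM$ pairs differ in exactly one point (Haussler et al., 1994). Thus from any set of $N>d$ points we can delete one point and lose at most a fraction $d/N$ of the traces. It follows that $\Pi(N)/\binom Nd$ is non-increasing for $N\ge d$. If $m\ge d$ bags are shattered under any bag function, then
$$2^m\le\Pi(mr)\le\Pi(dr)\binom{mr}d\Big/\binom{dr}d\le(em/d)^d\,\Pi(dr).$$
Both upper bounds follow, using $\log\Pi(dr)\ge d$ and $m/d=O(\log2r)$.

For the lower bounds, split a set that attains $\Pi(dr)$ into parts $P_1,\dots,P_d$ of size at most $r$. Its traces form a subset of $\prod_t\mathbb F_2^{P_t}$. Apply the linear version of Lemma 8. Each output bit of $g_t$ is the parity of the labels in a subset of $P_t$, and these subsets are shattered bags. Hence $\log\Pi(dr)\le d_r^\oplus+O(d\log(2+d_r^\oplus/d))$, and we conclude as in Theorem 10. ■

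The last column of Table 1 follows, since $\Pi(N)$ is $\Theta(N^n)$ for affine half-spaces and $\Theta(N^{2n})$ for APRs.

### 5.2 Majority

Let $P\subseteq\mathbb R^n$ be in general position, with $n\ge2$. A *$j$-facet* of $P$ is an oriented hyperplane through $n$ points of $P$ that has exactly $j$ points strictly on its positive side. Let $e_n(N)$ be the maximal number of $j$-facets, over all $j$ and all such $P$ with $|P|\le N$. The halving-hyperplane problem, also called the $k$-set problem, asks for the growth of this function. Put
$$\beta_n=\limsup_{N\to\infty}\frac{\log e_n(N)}{\log N}.$$
It is known that $n-1\le\beta_n<n$ (Tóth, 2001; Alon et al., 1992). Dey (1998) proved $\beta_2\le4/3$, and a recent preprint reports a power saving over this bound (OpenAI, 2026). Our proof uses none of these estimates.

**Theorem 17** *For affine half-spaces in $\mathbb R^n$,*
$$\log e_n(\lfloor r/2\rfloor)-O(\log\log r)\le d_r^{\rm maj}\le\log e_n(nr+n+1)+O(\log\log r).$$
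*In particular, $\limsup_{r\to\infty}d_r^{\rm maj}/\log r=\beta_n$.*

**Proof** We prove the two inequalities separately.

**Lower bound:** Take a set $P$ of $q\le r/2$ points with $M=e_n(\lfloor r/2\rfloor)$ $j$-facets. Choose a vector $\mathbf u$ parallel to none of them. After possibly negating it, $\mathbf u$ points to the positive side of at least $M/2$ of the facets. These facets have distinct vertex sets $F\subseteq P$. By Lemma 9, the sets $F$ shatter, under OR, at least $\log M-O(\log\log r)$ sets $B\subseteq P$.

From each such $B$, form a bag that contains $\mathbf p+\gamma\mathbf u$ for every $\mathbf p\in B$, and $\mathbf p-\gamma\mathbf u$ for every $\mathbf p\in P\setminus B$. For small $\gamma>0$, the positive half-space of $F$ contains exactly $j+|F\cap B|$ of these points.

Add $q-1-j$ points far away in direction $\mathbf u$, and $j$ points far away in direction $-\mathbf u$. The bag now has $2q-1\le r$ points, of which $q-1+|F\cap B|$ are positive. Its Majority label is positive exactly when $F\cap B\ne\emptyset$. So the new bags are shattered.

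**Upper bound:** Suppose that $B_1,\dots,B_m$ are shattered by $2^m$ half-spaces. We may assume that no instance lies on any of their boundaries. After a small perturbation, all instances are distinct and, together with an auxiliary set $A$ of $n+1$ points, form a set $Q$ in general position. Call an affine function *generic* if it has no zero in $Q$. A generic function labels the bags through its signs.

Fix a labeling $\mathbf y$ and a generic function that realizes it, with signs $(\varepsilon_a)_{a\in A}$ on $A$. The affine functions $f$ with $\varepsilon_af(a)\ge0$ for all $a\in A$ and $\sum_a\varepsilon_af(a)=1$ form a simplex $\Delta$. Let $C$ be the closure of the set of generic functions in $\Delta$ that realize $\mathbf y$. This set is compact and nonempty, so it contains an extreme point $f$ of its convex hull.

Since $f\ne0$, it has at most $n$ zeros in $Q$. Call a bag $B_i$ *tight* if the number of its points with $f>0$ is within $n$ of $|B_i|/2$. The label of any other bag does not depend on the signs assigned to the zeros of $f$. Let $D$ be the set of zeros of $f$ that lie in $A$ or in tight bags.

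We claim that $|D|=n$. Otherwise some nonzero affine $g$ vanishes on $D$ and has $\sum_a\varepsilon_ag(a)=0$, because these are at most $n$ linear conditions in dimension $n+1$. Take generic functions $f_\nu\to f$ in $\Delta$ that realize $\mathbf y$. For small $|\tau|$ and large $\nu$, the function $f_\nu+\tau g$ has the same nonzero sign as $f_\nu$ on $D$ and at all points of $Q$ where $f\ne0$. It therefore lies in the relative interior of $\Delta$, and all generic functions near it realize $\mathbf y$. So it belongs to $C$. Letting $\nu\to\infty$ gives $f+\tau g\in C$ for all small $|\tau|$, which contradicts extremality.

Let $I$ index the bags that meet $D$. There are at most $n$ of them, and all are tight. Thus $f$ defines a $j$-facet of $A\cup\bigcup_{i\in I}B_i$, where $j$ is within $n^2+n+1$ of $\frac12\sum_{i\in I}|B_i|$. An oriented hyperplane arises in this way from at most $2^n$ labelings, since it fixes the signs of all but $n$ points of $Q$. Counting the choices of $I$, of $j$ and of the facet gives
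$$2^m\le O(m^n)\cdot e_n(nr+n+1).$$
Finally, $m=O(\log r)$ by Theorem 1. ■

For rectangles the constant can be computed.

**Theorem 18** *For APRs in $\mathbb R^n$, $d_r^{\rm maj}=(2n-1)\log r\pm O(\log\log r)$.*

**Proof** Suppose that $m\ge2$ bags are shattered. For each labeling with $\lfloor m/2\rfloor$ positive bags, choose a rectangle that realizes it, and shrink it to the bounding box of the instances it contains. Majority is monotone, so none of these rectangles contains another. Two rectangles that agree in $2n-1$ of their $2n$ parameters are nested. Therefore $\binom m{\lfloor m/2\rfloor}\le(mr)^{2n-1}$, which gives the upper bound.

For the lower bound, let $N=\lfloor r/(4n)\rfloor$, and let $\mathbf v_1,\dots,\mathbf v_{2n}$ be the vectors $\pm\mathbf e_i$. Each $\mathbf a\in[N]^{2n}$ defines the rectangle $\{\mathbf x:\langle\mathbf v_i,\mathbf x\rangle\le a_i\text{ for all }i\}$. At least $N^{2n-1}/(2n)$ vectors $\mathbf a$ share the same value $j=\sum_i(a_i-1)$. Apply Lemma 9 to their sets $F_{\mathbf a}=\{(i,a_i)\}_{i\in[2n]}$, which are subsets of $P=[2n]\times[N]$.

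For each resulting $B\subseteq P$, form a bag by placing $(i,b)\in P$ at $(b-\frac13)\mathbf v_i$ if $(i,b)\in B$, and at $(b+\frac13)\mathbf v_i$ otherwise. The rectangle of $\mathbf a$ contains $j+|F_{\mathbf a}\cap B|$ of these points. Pad the bag as in Theorem 17, using copies of the origin and of a distant point. The padded bags are shattered. ■

## 6. Conclusions

We have related the VC-dimension of MIL, class by class, to counting problems on single instances. The results are as follows.

- For OR, the VC-dimension equals $\Phi_r$, the logarithm of the number of shallow traces, up to an additive $O(d\log\log4r)$.
- The ratio of these two quantities lies between $\Omega(1)$ and $O(\log^*\min\{r,d\})$, and the upper bound is attained.
- For Parity, the VC-dimension is $\Theta(\log\Pi(dr))$. No bag function exceeds this order.
- For Majority, the leading constant is $2n-1$ for APRs, and it equals the halving exponent $\beta_n$ for half-spaces.

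Our analysis of Majority relies on moving instances slightly, so it does not cover arbitrary classes. Finding the instance-level quantity that governs Majority in general remains open. So does a class-by-class analysis of the fat-shattering dimension under the $\max$ bag function.

## Appendix A. Proof of Theorem 15

The construction replaces each positive instance by a nonempty block whose size is drawn from a very wide range. An OR bag is unaffected by this change. A fixed set of instances, however, will usually either miss the block or meet it in many points, so shallow traces are lost.

A *random block* of $W=\{0,1\}^L$ is drawn as follows. Choose $w\in W$ and $\ell\in[L]$ uniformly and independently, and take all strings that agree with $w$ in the first $\ell$ bits.

**Lemma 19** *For every $Q\subseteq W$ and $K\ge1$, a random block $J$ satisfies $\mathbb P[1\le|Q\cap J|\le K]\le2K/L$.*

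**Proof** Reveal $w$ bit by bit, and let $N_\ell$ count the strings in $Q$ that agree with its first $\ell$ bits. Given these bits, $N_{\ell+1}$ has mean $N_\ell/2$. Hence, starting from the first $\ell\in[L]$ with $N_\ell\le K$, the sum of the remaining terms has mean at most $2K$. This sum is at least the number of $\ell\in[L]$ with $1\le N_\ell\le K$. ■

**Proof** [of Theorem 15] Define $s_1=1$ and
$$K_j=ts_j,\qquad L_j=2K_js_j2^{s_j},\qquad s_{j+1}=s_j2^{L_j}+1.$$
Put $r=s_t$. Then $r\ge s_2>16^t$. Each step of the recursion adds a bounded number of exponentials, so $\log^*r=O(t)$.

For $j\in[t]$ we construct a class $\mathcal H_j$ on a domain $X_j=[r]\times V_j$, where $|V_j|=s_j$. Call the sets $\{c\}\times V_j$ *rows*. The class will have $2^{jr}$ members and will shatter $jr$ bags, each contained in a row. Let $\varphi_j$ be the maximal number of traces of $\mathcal H_j$ of size at most $tr$ on any subset of $X_j$. We start with the class $\mathcal H_1$ of all subsets of $X_1$, for which $\varphi_1=2^r$.

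**The inductive step:** Write $s,K,L$ for $s_j,K_j,L_j$. Let $W=\{0,1\}^L$ and $V_{j+1}=(V_j\times W)\cup\{*\}$. For every $U\subseteq[r]$ and $c\in[r]$, draw an independent random block $J(U,c)$. The class $\mathcal H_{j+1}$ consists of the sets
$$h_{U,g}=\{(c,*):c\in U\}\ \cup\ \{(c,v,w):(c,v)\in g,\ w\in J(U,c)\},$$
for $U\subseteq[r]$ and $g\in\mathcal H_j$. Blocks are nonempty, so $h_{U,g}$ meets $B\times W$ exactly when $g$ meets $B$. Therefore the $r$ bags $\{(c,*)\}$, together with $B\times W$ for the $jr$ previous bags $B$, are shattered.

**Counting shallow traces:** Fix $P\subseteq X_{j+1}$, and put
$$P_{c,v}=\{w:(c,v,w)\in P\},\qquad P_U=\{(c,v):P_{c,v}\cap J(U,c)\ne\emptyset\}.$$
Let $N_U$ be the number of traces $h_{U,g}\cap P$ of size at most $tr$, as $g$ ranges over $\mathcal H_j$. Given $U$, such a trace is determined by $g\cap P_U$, which also has size at most $tr$. Thus $N_U\le\varphi_j$.

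Call row $c$ *exposed* for $U$ if $1\le|P_{c,v}\cap J(U,c)|\le K$ for some $v$. By Lemma 19, each row is exposed with probability at most $2Ks/L=2^{-s}$, independently of the others. Let $A_U$ be the number of exposed rows.

If $g\cap P_U$ meets an unexposed row, then that row contributes more than $K$ points to $h_{U,g}\cap P$. For a trace counted by $N_U$, this happens in at most $tr/K=r/s$ rows. There are at most $2^r$ choices for the set of these rows, and at most $2^s$ choices for $g\cap P_U$ within any one row. Consequently
$$N_U\le2^r\,2^{s(r/s+A_U)}=4^r2^{sA_U},\qquad\mathbb E[N_U]\le4^r(1+2^s2^{-s})^r=8^r.$$

The $2^r$ variables $N_U/\varphi_j$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. Hence
$$\mathbb E\exp\Big(\sum_UN_U/\varphi_j\Big)\le\exp(2\cdot16^r/\varphi_j).$$
By Markov's inequality,
$$\mathbb P\Big[\sum_UN_U>2\cdot16^r+|X_{j+1}|\varphi_j\Big]\le e^{-|X_{j+1}|}.$$
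There are only $2^{|X_{j+1}|}$ sets $P$, and $|X_{j+1}|\le r^2$. So some choice of the blocks gives
$$\varphi_{j+1}\le2\cdot16^r+r^2\varphi_j.$$
We fix such a choice.

**The final class:** By induction, $\varphi_t\le16^r(2+r^2)^t$. Since $r>16^t$, we have $t\log(2+r^2)\le\frac34\log^2r\le r$, and therefore $\log\varphi_t\le5r$.

Let $\mathcal H=\mathcal H_t$. It shatters the $r$ instances $(c,*)$ and has $2^{tr}$ members, so $r\le d\le tr$. Hence $d\le\Phi_r\le\log\varphi_t\le5r$. It also shatters $tr$ bags of size at most $s_t=r$, so $d_r\ge tr$. ■
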